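# Bayes optimality of component-wise classifiers with dependent inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Median, quantile and ensemble quantile classifiers add up evidence from one variable at a time. The known results on their Bayes optimality assume independent inputs, yet in simulations correlation has little effect on them when the inputs are skewed. This paper determines when dependence can be ignored. Two classes with arbitrary marginal densities share an unknown, well-conditioned Gaussian or log-concave copula. It is proven that in every dimension $p$ the naive Bayes posterior is within $O(1/\sqrt{\log(1/D)})$ of the true posterior, where $D^2$ is the sum of the squared Kolmogorov distances between the class marginals. This rate is sharp. For weak inputs accompanied by noise variables, $D\to0$ is also necessary: without it, no classifier trained on $O(p)$ observations attains the Bayes risk, even if the marginals are known. For location shifts of any fixed density, the condition holds if and only if the Fisher information is infinite. Under a mild shape restriction, an ensemble built on sample quantiles then attains the Bayes risk with a sample size logarithmic in the number of noise variables.

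## 1 Introduction

A label $y\in\{1,2\}$ is to be predicted from an input $x=(x_1,\dots,x_p)$ that has distribution $P_k$ in class $k$. A component-wise classifier uses the sign of
$$\beta_0+\sum_{j=1}^p s_j(x_j).\tag{1}$$
The centroid classifier, the median classifier (Hall et al., 2009), the quantile classifier (Hennig and Viroli, 2016) and naive Bayes all have this form. The ensemble quantile classifier (EQC) of Lai and McLeod (2020), with a linear metalearner, takes
$$s_j(x_j)=\beta_j\{\rho_{\theta_j}(x_j-q_{1,j})-\rho_{\theta_j}(x_j-q_{2,j})\},\tag{2}$$
where $q_{k,j}$ is the $\theta_j$-quantile of $x_j$ in class $k$ and $\rho_\theta(u)=u(\theta-\mathbf 1_{\{u<0\}})$. They proved consistency for fixed $p$, and Bayes optimality for independent asymmetric Laplace inputs. Berrettini et al. (2024), who studied variable-wise quantile levels, left growing $p$ for future work.

Lai and McLeod also made an observation that their theory does not cover. Joining skewed inputs by a Gaussian copula changed the error rates very little. Joining $t_3$ inputs in the same way allowed linear discriminant analysis to overtake every quantile method in their low-dimensional experiment. So the shape of the marginals appears to decide whether dependence matters.

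Earlier explanations of the success of independence rules are of a different kind. Domingos and Pazzani (1997) and Hand and Yu (2001) stressed that wrong probabilities may still give right decisions. Zhang (2004) gave conditions under which dependencies cancel. For Gaussian classes, Bickel and Levina (2004) bounded the loss of the independence rule in terms of the condition number of the correlation matrix, but this loss does not vanish. The closest work is that of Zhao and Wegkamp (2014). They split the log-likelihood ratio under a common Gaussian copula into a naive Bayes part and a copula part, and estimated both, assuming smooth marginals and a sparse precision matrix.

The present paper gives a necessary and sufficient condition on the marginals for the copula to be irrelevant. The correlations need not be small or sparse, and the marginals need no moments or smoothness. Two classical facts suggest the answer. Irregular location families concentrate their information near singular points (Ibragimov and Has'minskii, 1981), and extremes of Gaussian vectors are asymptotically independent (Berman, 1964). The results below do not require the information to lie in the extremes.

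The model and a quantile-based ensemble are defined in Section 2. The main theorems are stated in Section 3 and applied to location shifts and to EQC in Section 4. Proofs are in the Appendix.

## 2 Component-wise classifiers with dependent inputs

### 2.1 Copula model and two distances

The classes have equal prior probabilities. In class $k$, let $x_j$ have distribution function $F_{k,j}$ and Lebesgue density $f_{k,j}$. The classes share a copula density $c$, so $P_k$ has density $c_kf_k$, where
$$f_k(x)=\prod_j f_{k,j}(x_j),\qquad c_k(x)=c\big(F_{k,1}(x_1),\dots,F_{k,p}(x_p)\big).$$
The true and the naive posterior probabilities of class 2 are
$$\pi_c=\frac{c_2f_2}{c_1f_1+c_2f_2},\qquad \pi_0=\frac{f_2}{f_1+f_2}.$$
The naive Bayes rule $\hat y_0$ predicts class 2 when $\pi_0>1/2$. Let $R_c(\hat y)$ be the misclassification probability of a rule $\hat y$, averaged over the training sample if there is one. Let $R_c^*$ be the Bayes risk, and $R_0^*$ the Bayes risk with the same marginals and independent inputs.

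Define
$$h_j^2=\int\big(\sqrt{f_{1,j}}-\sqrt{f_{2,j}}\big)^2,\quad H=\sum_jh_j^2,\qquad d_j=\sup|F_{1,j}-F_{2,j}|,\quad D^2=\sum_jd_j^2 .$$
Always $d_j\le h_j$. The Hellinger total $H$ measures how informative the marginals are. The Kolmogorov total $D$ measures how far the quantile levels of an input move when its class is changed. A variable with $h_j=0$ is called a noise variable. It may still help the Bayes rule through its dependence on the other variables.

### 2.2 Quantile step ensemble

As the two class quantiles in (2) merge, the rescaled transformation becomes a step at that quantile. The quantile step ensemble (QSE) is a weighted sum of such steps. As in Fan et al. (2016), its base learners estimate marginal log-density ratios.

Split $n$ independent labelled observations into three parts of size $m=\lfloor n/3\rfloor$.

1. For each $j$, take as candidates the step functions $\eta$ with values in $\{i/(2m):0<i<2m\}$ whose jumps lie at pooled order statistics of $x_j$ in the first part. Set $\mathrm{pen}(\eta)=1/p$ for $\eta\equiv1/2$. For any other candidate with $k$ pieces, set $\mathrm{pen}(\eta)=\log(2p)+k\log(4m^2)$.
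2. On the second part, regard $\eta(x_j)$ as the probability of class 2. Let $\hat\eta_j$ minimize the negative binomial log-likelihood plus $2\,\mathrm{pen}(\eta)$.
3. Use (1) with $s_j=\operatorname{logit}\hat\eta_j$, and choose $\beta_0$ to minimize the error rate on the third part.

## 3 Asymptotic optimality

**Assumption 1.** The copula belongs to $\mathcal C_\kappa$, the set of copulas of random vectors $Z\in\mathbb R^p$ with a density $e^{-V}$ such that $V\in C^2$ and $\kappa^{-1}I\preceq\nabla^2V\preceq\kappa I$. Here $\kappa>1$ is fixed.

This includes every Gaussian copula whose correlation matrix has its eigenvalues in $[1/\kappa,\kappa]$. In asymptotic statements $p\to\infty$, and the marginals may change with $p$.

**Assumption 2.** The total $H$ is bounded, $\max_jh_j\to0$, and the proportion of noise variables is bounded away from zero.

Boundedness of $H$ excludes only a trivial case, since Lemma 8 shows that $R_c(\hat y_0)\to0$ when $H\to\infty$. The first theorem needs no assumption on the marginals.

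**Theorem 1.** *Under Assumption 1, for every $p$ and all marginal densities with $D>0$,*
$$R_c(\hat y_0)-R_c^*\ \le\ 2\,\mathbb E|\pi_c(x)-\pi_0(x)|\ \le\ C_\kappa\Big(\log\frac{1+H}{D^2}\Big)^{-1/2},$$
*where $C_\kappa$ depends only on $\kappa$. For every $\kappa>1$ there are Gaussian copula models with $H=2$ and $D\to0$ in which the left side is at least a constant multiple of the right side.*

Thus for small $D$ naive Bayes gives the right probabilities as well as the right decisions. The next theorem shows that $D\to0$ is the exact condition.

**Theorem 2.** *Under Assumption 2, the following statements are equivalent.*

(a) *$D\to0$.*

(b) *Naive Bayes is asymptotically optimal: $\sup_{c\in\mathcal C_\kappa}\{R_c(\hat y_0)-R_c^*\}\to0$.*

(c) *Dependence has no effect on the Bayes risk: $\sup_{c\in\mathcal C_\kappa}|R_c^*-R_0^*|\to0$.*

(d) *Some classifier $\hat y$, which is given the marginals and $n=O(p)$ training observations, satisfies $\sup_{c\in\mathcal C_\kappa}\{R_c(\hat y)-R_c^*\}\to0$.*

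*The equivalence also holds with the suprema restricted to Gaussian copulas.*

So either the copula need not be estimated at all, or no sample size proportional to $p$ suffices for any method. In the first case the marginals can be learned from a much smaller sample.

**Theorem 3.** *Suppose that $H$ is bounded, $D\to0$, and at most $s\ge1$ variables are not noise. Suppose that each $\eta_j=f_{2,j}/(f_{1,j}+f_{2,j})$ has a version that is piecewise monotone with at most $K$ pieces, where $K$ is fixed. If $s(\log p+\log^2n)/n\to0$, then*
$$\sup_{c\in\mathcal C_\kappa}\{R_c(\mathrm{QSE})-R_c^*\}\to0 .$$

QSE uses no knowledge of $s$, $K$ or $\kappa$. The shape condition holds, for example, for shifts of log-concave, gamma and log-normal densities.

## 4 Location-shift inputs

Suppose that, after an affine change of each variable that is not noise, $f_{1,j}=f^{(j)}$ and $f_{2,j}=f^{(j)}(\cdot-\delta_j)$. The $f^{(j)}$ are taken from a fixed finite list of arbitrary densities. The Fisher information is $\mathcal I(f)=4\int\{(\sqrt f)'\}^2$ if $\sqrt f$ has a weak derivative in $L^2(\mathbb R)$, and $\mathcal I(f)=\infty$ otherwise.

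**Theorem 4.** *Under Assumption 2, statements (a)–(d) hold if and only if*
$$\sum_{j:\ \mathcal I(f^{(j)})<\infty}\delta_j^2\to0 .$$
*In particular, if the list consists of one density $f$ and $H$ is bounded away from zero, they hold if and only if $\mathcal I(f)=\infty$.*

Dependence is therefore asymptotically irrelevant for exponential, uniform, Pareto and $\chi^2_1$ inputs. It remains relevant for Gaussian, Laplace and Student inputs.

The HETEROGENEOUS scenario of Lai and McLeod (2020) has five shapes in equal numbers and a common shift. One shape is $\chi_1^2$, for which $h_j^2/\delta_j^2\to\infty$. Bounded $H$ then forces $\sum\delta_j^2\to0$, so dependence is irrelevant. For one density with finite information, the proof gives $D^2/H\to4(\max f)^2/\mathcal I(f)$. This limit is $8/\pi^2\approx0.81$ for $t_3$ but only $1/(\pi e)\approx0.12$ for the log-normal. The ordering agrees with their simulations.

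The optimality of EQC for asymmetric Laplace inputs carries over to dependent inputs as the skewness becomes extreme.

**Corollary 5.** *Let $f_{k,j}(x)=\beta_j\theta_j(1-\theta_j)\exp\{-\beta_j\rho_{\theta_j}(x-q_{k,j})\}$ with $\beta_j|q_{2,j}-q_{1,j}|\le1$, and put $\vartheta=\max_j\theta_j(1-\theta_j)$. Under Assumption 1, the EQC rule (1)–(2) with these parameters and $\beta_0=0$ has excess risk at most $C'_\kappa/\sqrt{\log(1/\vartheta)}$ in every dimension.*

For a fixed common $\theta$ the Fisher information is finite, and Theorem 4 shows that the optimality does not carry over.

## 5 Discussion and conclusion

The copula sees an input only through its quantile levels. Irregular marginals can carry substantial evidence about the class while these levels hardly move, and then a component-wise rule is fully efficient. With regular marginals, an unknown copula causes a loss that no classifier can remove with $O(p)$ observations.

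Some restriction on the copula is needed. In the example of Appendix A, the excess risk stays bounded away from zero if the correlation $\alpha$ satisfies $(1-\alpha)\log p\to0$. Assumption 1 also excludes strong common factors and tail dependence. The random correlation matrices used by Lai and McLeod are not uniformly well conditioned, so the theorems identify a mechanism behind their finding without predicting their error rates. Whether the necessity part of Theorem 2 holds without noise variables is left open.

## Appendix

## A Proof of the dimension-free bound

The constants implied by $\lesssim$ depend only on $\kappa$ unless stated otherwise. Expectation under $P_1$ is written $\mathbb E_1$. Let $Z_j$ have distribution function $\Psi_j$ and density $\psi_j=e^{-V_j}$. Under $P_1$, take $x_j=F_{1,j}^{-1}(\Psi_j(Z_j))$, so that every function of $x_j$ is a function of $Z_j$.

Put $W(z)=V(z)-\sum_jV_j(z_j)$ and $\zeta=\nabla W(Z)$. Then $c(\Psi_1(z_1),\dots,\Psi_p(z_p))=e^{-W(z)}$. Differentiation under the integral gives
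$$\mathbb E(\zeta_j\mid Z_j)=0,\qquad V_j''(Z_j)=\mathbb E(\partial_{jj}V\mid Z_j)-\mathbb E(\zeta_j^2\mid Z_j).$$

Three classical facts are used. First, $V_j''\ge1/\kappa$. Second, a density $e^{-U}$ on the line with $U''\ge1/\kappa$ satisfies the Poincaré inequality $\operatorname{Var}\varphi\le\kappa\,\mathbb E\varphi'^2$. Both are due to Brascamp and Lieb (1976). Third, such a density is the image of $N(0,1)$ under an increasing $\sqrt\kappa$-Lipschitz map (Caffarelli, 2000). With $\bar t=\min(t,1-t)$, it follows that
$$\mathbb E(\zeta_j^2\mid Z_j)\le\kappa,\qquad\|\nabla^2W\|\le\kappa,\qquad\psi_j(\Psi_j^{-1}(t))\gtrsim\bar t\sqrt{\log(1/\bar t)}.\tag{3}$$

Define the following functions of $x_j$:
$$\ell_j=\frac{f_{2,j}}{f_{1,j}},\qquad u_j=\Psi_j^{-1}(F_{2,j})-\Psi_j^{-1}(F_{1,j}),\qquad\lambda_j=|\operatorname{logit}F_{2,j}-\operatorname{logit}F_{1,j}|.$$
Let $N=\prod_j\ell_j$. On $\{\ell_j>0\}$, both $u_j$ and $\lambda_j$ are finite $P_1$-almost surely.

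The quantity $|u_j|$ is the integral of $1/\psi_j(\Psi_j^{-1}(t))$ between $F_{1,j}$ and $F_{2,j}$, and $\lambda_j$ is the integral of $1/\{t(1-t)\}$ over the same interval. Using (3) and splitting the interval at $\bar t=\tau$ gives
$$|u_j|\lesssim\lambda_j,\qquad |u_j|\lesssim\frac{d_j}{\tau}+\frac{\lambda_j}{\sqrt{\log(1/\tau)}}\quad(0<\tau\le1/2).\tag{4}$$

**Proof of Theorem 1.** The first inequality is the usual bound for plug-in rules. For the second,
$$2\,\mathbb E|\pi_c-\pi_0|=\int\frac{f_1f_2}{f_1+f_2}|c_1-c_2|\le\Delta:=\int\min(f_1,f_2)\,|c_1-c_2|.\tag{5}$$
Let $r=\log(c_2/c_1)$. The region $\{c_1\ge c_2\}$ contributes to $\Delta$ at most
$$\Delta_1=\mathbb E_1\{\min(1,N)\min(1,|r|)\}.$$
The other region is handled by exchanging the classes, so it suffices to bound $\Delta_1$. Lemmas 6–8, proved below, are used.

Suppose first that $D\le1/4$. Partition $\{N>0\}$ into events $A_t$, $t=1,2,4,\dots$. On $A_1$ one has $\max_j\lambda_j\le1$, and on $A_t$ for $t>1$ one has $t/2<\max_j\lambda_j\le t$. With $S$ and $\epsilon$ as in Lemma 8, $\frac12\log N\le S-\epsilon(t-1)/2$ on $A_t$. Since $\min(1,N)^2\le\min(1,\sqrt N)$, that lemma gives
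$$\mathbb E_1\{\min(1,N)^2;A_t\}\lesssim(H+t)^{-4}.\tag{6}$$

Next, $r=W(Z)-W(Z+u)$, so $|r+u\cdot\zeta|\le\kappa|u|^2/2$ and
$$\min(1,r^2)\le2(u\cdot\zeta)^2+\kappa|u|^2.$$
On $A_t$, each $u_j$ may be replaced by $u_j\mathbf 1_{\{\lambda_j\le t\}}$. Apply Lemma 6(ii), then (4) with $\tau=\sqrt D$, and then Lemma 7(i). This yields
$$\mathbb E_1\{\min(1,r^2);A_t\}\lesssim D+\frac{t^2H}{\log(1/D)}\lesssim\frac{t^2(1+H)}{\log(1/D)}.\tag{7}$$
By (6), (7) and the Cauchy–Schwarz inequality,
$$\Delta_1\sqrt{\log(1/D)}\lesssim\sum_t\frac{t\sqrt{1+H}}{(H+t)^2}\le\sum_tt^{-1/2}\lesssim1 .$$

For any $D$, Lemma 8 also gives $\Delta_1\le\mathbb E_1\min(1,e^S)\lesssim(1+H)^{-4}$. Put $\Lambda=\log\{(1+H)/D^2\}$. Either $1+H\ge e^{\Lambda/2}$ or $D\le e^{-\Lambda/4}$. For $\Lambda\ge8$, one of the two bounds therefore gives $\Delta_1\lesssim\Lambda^{-1/2}$. For $\Lambda<8$ this follows from $\Delta_1\le1$.

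For sharpness, let $p=2s$ and $\delta=1/s$. The first $s$ variables are uniform on $[0,1]$ in class 1 and on $[\delta,1+\delta]$ in class 2. The others are noise. Then $H=2$ and $D^2=1/s$. Let the Gaussian copula consist of independent pairs $(j,s+j)$ with correlation $\alpha=1-1/\kappa$.

Naive Bayes predicts class 1 whenever $(x_1,\dots,x_s)\in(\delta,1)^s$. Given such a point, the normal scores of the noise variables are Gaussian in both classes, with Mahalanobis distance $\alpha|u|/\sqrt{1-\alpha^2}$. The excess risk is thus at least a constant times $\int_{(\delta,1)^s}\min(1,|u|)$. If some $x_j\le2\delta$, then
$$|u|\ge\Phi^{-1}(x_j)-\Phi^{-1}(x_j/2)\gtrsim1/\sqrt{\log s}.$$
Such points have volume $(1-\delta)^s-(1-2\delta)^s\to e^{-1}-e^{-2}$. ∎

Part (i) of the next lemma is the variance form of the tensorization inequality of Ascolani et al. (2024), which Arnese and Lacker (2026) have also used to study approximate independence. A short proof is included. Part (ii) is the key estimate, because it involves no derivatives of the $v_j$.

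**Lemma 6.** *Let $\operatorname{Var}_k$ denote the conditional variance given all coordinates of $Z$ except $Z_k$.*

(i) *For square integrable $G(Z)$, $\operatorname{Var}G\le\kappa^2\sum_k\mathbb E\operatorname{Var}_kG$. In particular, $\operatorname{Var}\sum_jv_j(Z_j)\le\kappa^2\sum_j\operatorname{Var}v_j(Z_j)$.*

(ii) *For real or complex $v_j$, $\mathbb E|\sum_jv_j(Z_j)\zeta_j|^2\lesssim\sum_j\mathbb E|v_j(Z_j)|^2$.*

(iii) *If the $v_j(Z_j)$ are real and centred, and $\sum_j\mathbb E|v_j|^m\le B$ for $2\le m\le8$ with $B\ge1$, then $\mathbb E(\sum_jv_j)^8\lesssim B^4$.*

*Proof.* (i) Let $\mathcal L_k=\partial_{kk}-(\partial_kV)\partial_k$ and $\mathcal L=\sum_k\mathcal L_k$. For $\varphi\in C_c^\infty$, integration by parts gives
$$\mathbb E(\mathcal L_k\varphi)^2=\mathbb E\{(\partial_{kk}\varphi)^2+\partial_{kk}V(\partial_k\varphi)^2\},$$
$$\mathbb E(\mathcal L\varphi)^2=\mathbb E\{\|\nabla^2\varphi\|_{\rm HS}^2+\nabla\varphi^{\top}\nabla^2V\,\nabla\varphi\}.$$
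Hence $\sum_k\mathbb E(\mathcal L_k\varphi)^2\le\kappa^2\mathbb E(\mathcal L\varphi)^2$. Each $\mathcal L_k\varphi$ has mean zero given the coordinates other than $Z_k$, so
$$\mathbb E(G\,\mathcal L\varphi)\le\kappa\Big(\sum_k\mathbb E\operatorname{Var}_kG\Big)^{1/2}\|\mathcal L\varphi\|_2 .$$
The functions $\mathcal L\varphi$ are dense among the centred functions in $L^2(e^{-V})$ (Cordero-Erausquin et al., 2004). This proves (i).

(ii) It suffices to treat real $v_j$. The sum $G=\sum_jv_j\zeta_j$ is centred. The derivative of $G-v_k\zeta_k$ in $z_k$ is $(Ev)_k$, where $E$ is the off-diagonal part of $\nabla^2V$ and $\|E\|\le\kappa$. By (3) and the Poincaré inequality for the conditional law of $Z_k$,
$$\mathbb E\operatorname{Var}_kG\le2\kappa\,\mathbb Ev_k^2+2\kappa\,\mathbb E(Ev)_k^2 .$$
Sum over $k$ and apply (i).

(iii) Put $G=\sum v_j$ and $Q=\sum v_j^2$. For $m=2,4$, apply (i) to $G^m$, comparing it with $(G-v_k)^m$, which does not depend on $Z_k$. This gives
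$$\mathbb EG^{2m}\lesssim(\mathbb EG^m)^2+\mathbb E(G^{2m-2}Q+Q^m).$$
By Young's inequality, $\|G\|_{2m}\lesssim\|G\|_m+\|Q\|_m^{1/2}$. Part (i) gives $\|G\|_2\lesssim\sqrt B$ and $\|Q\|_2\lesssim B$, so $\|G\|_4\lesssim\sqrt B$. This step used only second and fourth moments. It therefore applies to the variables $v_j^2-\mathbb Ev_j^2$ as well, and gives $\|Q\|_4\lesssim B$. Now take $m=4$. ∎

**Lemma 7.** (i) *$\mathbb E_1\min(1,\lambda_j)^2\lesssim h_j^2$.* (ii) *For $t\ge1$, $\int_{\{\lambda_j>t\}}\min(f_{1,j},f_{2,j})\lesssim h_j^2e^{-t/2}$. The constants are absolute.*

*Proof.* Drop the index $j$, and note that
$$\lambda=\Big|\log\frac{F_2}{F_1}\Big|+\Big|\log\frac{1-F_2}{1-F_1}\Big|.$$
Let $\bar F=(F_1+F_2)/2$, with density $\bar f$. Hardy's inequality, in the variable $\bar F(x)$, gives
$$\int\Big(\frac{F_2-F_1}{\bar F}\Big)^2d\bar F\le4\int\Big(\frac{f_2-f_1}{\bar f}\Big)^2d\bar F\le16h^2 .$$
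Also $|F_2-F_1|/\bar F=2\tanh(\frac12|\log(F_2/F_1)|)$. This handles the first term of $\lambda$ in (i), and reflection handles the second.

For (ii), suppose that $F_2(x)\le e^{-t/2}F_1(x)$. The inequality $(\sqrt{F_1(x)}-\sqrt{F_2(x)})^2\le h^2$ gives $F_1(x)\lesssim h^2$, and hence $F_2(x)\lesssim h^2e^{-t/2}$. The set of such $x$ therefore has $F_2$-measure $\lesssim h^2e^{-t/2}$. This set and its three analogues, obtained by reflection and by exchanging the classes, cover $\{\lambda>t\}$. ∎

**Lemma 8.** *Let $T_j=\lambda_j\mathbf 1_{\{\lambda_j>1\}}$ and $g_j=\max(\frac12\log\ell_j+\epsilon T_j,-1)$, with $g_j=-1$ where $\ell_j=0$. For a small absolute constant $\epsilon>0$, the sum $S=\sum_jg_j$ satisfies*
$$\mathbb E_1\min(1,e^{S-a})\lesssim(1+H+a)^{-4}\qquad(a\ge0).$$

*Proof.* Drop the index $j$. Put $v=\min(1,\sqrt\ell)(e^{\epsilon T}-1)$, with $v=0$ where $\ell=0$, and put $w=\sqrt\ell+v$. For $\epsilon\le1/8$, Lemma 7 gives $\mathbb E_1v^2\lesssim\epsilon^2h^2$ and
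$$\mathbb E_1v\le\{P_1(\lambda>1)\,\mathbb E_1v^2\}^{1/2}\lesssim\epsilon h^2 .$$
Moreover $\mathbb E_1\sqrt\ell=1-h^2/2$ and $\mathbb E_1(\sqrt\ell-1)^2\le h^2$. So for small $\epsilon$,
$$\mathbb E_1(w-1)\le-h^2/4,\qquad\mathbb E_1(w-1)^2\lesssim h^2.$$

If $\ell\le1$, then $g=\max(\log w,-1)$. If $\ell>1$, then $w-1=(\sqrt\ell-1)+(e^{\epsilon T}-1)\ge\max(g,e^{g/2}-1)$. In both cases $g\le w-1$, and $|g|^m\lesssim(w-1)^2$ for $2\le m\le8$.

Thus $\mathbb E_1S\le-H/4$, and Lemma 6(iii) gives $\mathbb E_1(S-\mathbb E_1S)^8\lesssim(1+H)^4$. With $b=a+H/4$, the expectation in the lemma is at most $e^{-b/2}+P_1(S-\mathbb E_1S>b/2)$. Markov's inequality finishes the proof when $b\ge1$, and the case $b<1$ is trivial. ∎

## B Proof of the equivalence

For $M\ge2$, let $l_j$ be $\log\ell_j$ clipped to $[-M,M]$, and let $S_M=\sum_jl_j$.

**Proof of Theorem 2.** Theorem 1 shows that (a) implies (b), and (b) trivially implies (d).

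Assume (a), and let $\varphi(z)=\min(1,e^z)$. Both $\min(c_1f_1,c_2f_2)$ and $c_1\min(f_1,f_2)$ lie between $\min(c_1,c_2)\min(f_1,f_2)$ and $\max(c_1,c_2)\min(f_1,f_2)$. With $\Delta$ as in (5), it follows that
$$|2R_c^*-\mathbb E_1\varphi(\log N)|\le\Delta\to0 .$$
By Lemma 9 below, it remains to show for fixed $M$ that $\mathbb E_1\varphi(S_M)$ is asymptotically the same under any sequence of copulas in $\mathcal C_\kappa$ as under independence.

Since $l_j=2(\sqrt{\ell_j}-1)+O_M((\sqrt{\ell_j}-1)^2)$ and $l_j$ is bounded, its mean and variance are $O_M(h_j^2)$. Lemma 6(i) then makes both sequences of laws of $S_M$ tight. By Lemma 10, the difference of their characteristic functions tends to zero. Passing to weakly convergent subsequences proves (c).

If (a) fails, Lemma 11 shows that (d) fails for Gaussian copulas. For the copulas in that lemma, $R_c(\hat y_0)=R_0^*$. Applying the lemma to $\hat y_0$ shows that (c) fails too. ∎

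**Lemma 9.** *If $0\le\varphi(z)\le\min(1,e^z)$ on $[-\infty,\infty)$, then*
$$\mathbb E_1|\varphi(\log N)-\varphi(S_M)|\lesssim He^{-M}+M^{-4}.$$

*Proof.* Since $\mathbb E_1(\sqrt{\ell_j}-1)^2\le h_j^2$, the probability that some $\log\ell_j$ exceeds $M$ is $\lesssim He^{-M}$. Outside this event, either $\log N=S_M$ or some $\log\ell_j<-M$. In the latter case $\log N\le S_M\le2S+2-M$, because $l_k\le2g_k$ and $g_k\ge-1$ for all $k$. Both values of $\varphi$ are then at most $\min(1,e^{S-(M/2-1)})$, and Lemma 8 applies. ∎

**Lemma 10.** *Suppose that $D\to0$, $\max_jh_j\to0$ and $H$ is bounded. For fixed $M$ and $t$, uniformly over $\mathcal C_\kappa$,*
$$\mathbb E_1e^{itS_M}-\prod_j\mathbb E_1e^{itl_j}\to0 .$$

*Proof.* Constants may now depend on $M$ and $t$. Regard $\gamma_j=e^{itl_j}$ as a function of $Z_j$, and set
$$\bar\gamma_j=\gamma_j-\mathbb E\gamma_j,\qquad\Gamma_j(z)=\int_{-\infty}^z\bar\gamma_j\psi_j,\qquad v_j=\Gamma_j/\psi_j .$$
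Let $G$ be a bounded function of the coordinates other than $Z_j$. The derivative of $\mathbb E(G\mid Z_j=z)$ is $-\mathbb E(G\zeta_j\mid Z_j=z)$. Integration by parts therefore gives
$$\mathbb E\{\bar\gamma_j(Z_j)G\}=\mathbb E\{v_j(Z_j)\zeta_jG\}.\tag{8}$$

Let $Z'$ be independent of $Z$, with the same marginals and independent coordinates. Independently for each $j$, let $Z_j^a$ equal $Z_j$ with probability $a$ and $Z_j'$ otherwise. The function
$$Q(a)=\mathbb E\prod_j\gamma_j(Z_j^a)=\mathbb E\prod_j\{\mathbb E\gamma_j+a\bar\gamma_j(Z_j)\}$$
interpolates between the two expressions in the lemma. By (8),
$$Q'(a)=\mathbb E\Big[\prod_k\gamma_k(Z_k^a)\sum_j\frac{v_j(Z_j)}{\gamma_j(Z_j^a)}\zeta_j\Big].$$
Given $Z'$ and the random choices, the $j$th ratio is a function of $Z_j$ with modulus $|v_j|$. Lemma 6(ii) gives $|Q'(a)|^2\lesssim\sum_j\mathbb E|v_j|^2$.

To bound this sum, note that $\mathbb E|\bar\gamma_j|^2\lesssim h_j^2$ and
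$$\gamma_j-1=it(\ell_j-1)+O\big((\sqrt{\ell_j}-1)^2\big).$$
Also $\int_{-\infty}^x(\ell_j-1)\,dF_{1,j}$ differs from $F_{2,j}(x)-F_{1,j}(x)$ by at most $\int_{\{f_{1,j}=0\}}f_{2,j}\le h_j^2$. Hence $\sup|\Gamma_j|\lesssim d_j+h_j^2$. Use this bound where $\tau\le\Psi_j\le1-\tau$, and Hardy's inequality in each tail. Together with (3), this gives
$$\sum_j\mathbb E|v_j|^2\lesssim\frac{D^2+H\max_jh_j^2}{\tau}+\frac{H}{\log(1/\tau)} .$$
Let $p\to\infty$ and then $\tau\to0$. ∎

**Lemma 11.** *Under Assumption 2, suppose that $n=O(p)$ and that $D$ is bounded away from zero along a subsequence. Consider the Gaussian copulas in $\mathcal C_\kappa$ under which the variables that are not noise are independent. Along the subsequence, the worst-case excess risk of every classifier over these copulas is bounded away from zero.*

*Proof.* Constants may depend on the bounds in the hypotheses.

*Step 1: a random copula.* Let $J$ index the noise variables and $I$ the others. Let $O$ be a $|J|\times|I|$ matrix with independent $N(0,1/p)$ entries and rows $O_k$. For independent standard normal vectors $Z_I$ and $\xi$, put
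$$Z_k=\frac{\alpha\,O_k\cdot Z_I+\xi_k}{\sqrt{1+\alpha^2|O_k|^2}},\qquad k\in J .$$
With probability tending to one, $\|O\|\le3$. The map $(Z_I,\xi)\mapsto Z$ then has singular values between $(1-3\alpha)/\sqrt{1+9\alpha^2}$ and $1+3\alpha$. For a small fixed $\alpha>0$, the copula lies in $\mathcal C_\kappa$. It therefore suffices to bound from below the excess risk averaged over $O$.

Draw the test input from class 1, and write $u=(u_j)_{j\in I}$. On $\{N>0\}$, the true likelihood ratio $L$ satisfies
$$\log L=\log N+\alpha(Ou)\cdot\xi-\tfrac12\alpha^2|Ou|^2 .\tag{9}$$
The excess risk is at least $\frac12\mathbb E_1\{|1-L|;\ \hat y\text{ differs from the Bayes rule}\}$. For any $\sigma$-field $\mathcal F$ that determines $\hat y$, its average is thus at least a constant times
$$\mathbb E\min\{\mathbb P(\log L>1\mid\mathcal F),\ \mathbb P(\log L<-1\mid\mathcal F)\}.\tag{10}$$

*Step 2: the size of $u$.* The coordinates in $I$ are independent. For large $p$ this gives $\mathbb E_1\sqrt N=\prod(1-h_j^2/2)\ge e^{-H}$ and $\mathbb E_1N\le1$. By the Paley–Zygmund inequality, $\sqrt N\ge e^{-H}/2$ with probability at least $e^{-2H}/4$.

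On this event, $\frac12\log N+\epsilon\sum T_j\le S$, and $S$ is bounded above in probability by Lemma 8. By (4),
$$|u|\lesssim\Big\{\sum\min(1,\lambda_j)^2\Big\}^{1/2}+\sum T_j .$$
With Lemma 7(i), it follows that $|\log N|$ and $|u|$ are bounded in probability on this event.

In the other direction, $|u|^2\ge U:=\sum_j\{F_{2,j}(x_j)-F_{1,j}(x_j)\}^2$. Over an interval of $F_{1,j}$-measure $b$, the difference $F_{2,j}-F_{1,j}$ changes by at most $h_j^2+2h_j\sqrt b$. If $d_j\ge4h_j^2$, its absolute value is therefore at least $d_j/2$ on an interval of measure $(d_j/8h_j)^2$. The $j$th term of $U$ then has mean at least $d_j^4/(256h_j^2)$.

The remaining indices contribute at most $16H\max h_j^2=o(1)$ to $D^2$. By the Cauchy–Schwarz inequality,
$$\mathbb E_1U\ge\frac{(D^2-o(1))^2}{256H},\qquad\text{while}\qquad\operatorname{Var}U\le D^2\max_jd_j^2\to0 .$$
So $|u|$ is bounded away from zero with probability tending to one.

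Index the test input by $i=0$ and the training observations by $i=1,\dots,n$. Let $e=u/|u|$ and $v=(Z_I^{(i)}\cdot e)_{i=0}^n$, with $v=0$ if $e$ is undefined. The training vectors are independent of $e$, so $\mathbb E|v|^2\le p+n$. Hence, for a large constant $B$, the event
$$\mathcal E=\{|\log N|\le B,\ \ B^{-1}\le|u|\le B,\ \ |v|^2\le Bp\}$$
has probability bounded away from zero. From now on, condition on the labels and all the $Z_I^{(i)}$, and assume that $\mathcal E$ holds.

*Step 3: hidden signs.* Let $o_k=O_k\cdot e$ and $Y_k=\alpha o_kv+(\xi_k^{(i)})_{i=0}^n$. Let $\mathcal F$ be generated by the conditioning variables, any randomization used by the classifier, and all $O_k-o_ke$, $|o_k|$ and $Y_k$. These determine the training sample and the test input.

Given $\mathcal F$, the signs of the $o_k$ are independent, with variances $\sigma_k^2=\operatorname{sech}^2(\alpha|o_k|\,v\cdot Y_k)$. Substituting $\xi_k^{(0)}=Y_{k,0}-\alpha o_kv_0$ in (9) gives
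$$\log L=(\text{an }\mathcal F\text{-measurable term})+\sum_{k\in J}\operatorname{sign}(o_k)\,w_k,\qquad w_k=\alpha|u|\,|o_k|\,Y_{k,0}.$$

The pairs $(o_k,Y_k)$ are independent and identically distributed, and $\sqrt p\,w_k$ has bounded fourth moment. With probability bounded away from zero, the inequalities
$$1\le\sqrt p\,|o_k|\le2,\qquad|Y_{k,0}|\ge\tfrac12,\qquad|v\cdot(Y_k-\alpha o_kv)|\le2|v|$$
hold together. They bound $p\,w_k^2\sigma_k^2$ from below. Since $|J|\asymp p$, Chebyshev's inequality shows that the conditional variance $\sum w_k^2\sigma_k^2$ lies between two positive constants with probability tending to one. Also $\sum|w_k|^3\to0$ in probability.

Finally, (9) gives $\mathbb E|\log L|\le B+\alpha B+\alpha^2B^2$. So $|\mathbb E(\log L\mid\mathcal F)|$ is bounded by a constant with probability at least $1/2$. On the intersection of these events, the Berry–Esseen theorem shows that $\log L$, given $\mathcal F$, is asymptotically normal, with bounded mean and with variance between two positive constants. Both probabilities in (10) are then bounded away from zero. ∎

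## C Proof of the consistency of QSE

**Proof of Theorem 3.** Let $\bar F_j=(F_{1,j}+F_{2,j})/2$. Each candidate $\eta$, together with $\bar F_j$, defines a joint law of $(x_j,y)$. Let $A(\eta)$ be its Hellinger affinity with the true law, and $\mathrm{KL}(\eta)$ the Kullback–Leibler divergence of the true law from it. Put $e_j^2=2-2A(\hat\eta_j)$.

*Step 1: the marginal fits.* The following argument is that of Barron and Cover (1991), in the form given by Kolaczyk and Nowak (2004). Condition on the first part of the sample. Let $\mathrm{LR}(\eta)$ be the likelihood ratio of $\eta$ against the truth on the second part. There are at most $(2m^2)^k$ candidates with $k$ pieces, so $\sum_\eta e^{-\mathrm{pen}(\eta)}\le1$ and
$$\mathbb E\sum_\eta e^{-\mathrm{pen}(\eta)}\sqrt{\mathrm{LR}(\eta)}\,A(\eta)^{-m}\le1 .$$
Keep only the term $\hat\eta_j$ and apply Jensen's inequality. The definition of $\hat\eta_j$ and the bound $2-2A\le-2\log A$ then give
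$$\mathbb Ee_j^2\le\min_\eta\{\mathrm{KL}(\eta)+2\,\mathrm{pen}(\eta)/m\}.\tag{11}$$
For a noise variable, the right side is at most $2/(pm)$.

For any other variable, fix $a\in(0,1/2)$. Round $|\eta_j-1/2|$ down to the set consisting of $0$ and those numbers $(1-a)^i/2$, $i\ge1$, that exceed $m^{-1/2}$. Round down again to a multiple of $1/(2m)$, and keep the sign of $\eta_j-1/2$. The resulting step function $\tilde\eta$ has $O(K\log m/a)$ pieces and values in $[a/2,1-a/2]$. Its error is $O(a|\eta_j-1/2|+m^{-1/2})$.

The Bernoulli divergence is at most $(\eta_j-\tilde\eta)^2/\{\tilde\eta(1-\tilde\eta)\}$, and $\int(\eta_j-1/2)^2d\bar F_j\le h_j^2/4$. Hence $\mathrm{KL}(\tilde\eta)\lesssim ah_j^2+1/(am)$.

Now make $\tilde\eta$ constant on each gap between order statistics, using one of its values in that gap. This adds no pieces and alters only the gaps that contain a jump. Each such gap has expected $\bar F_j$-measure at most $2/(m+1)$, and the divergence on it is $O(1/a)$. So (11) yields
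$$\sum_j\mathbb Ee_j^2\lesssim aH+\frac{s\{\log(2p)+Ka^{-2}\log^2m\}}{m}.$$
Since $a$ is arbitrary, $\sum_j\mathbb Ee_j^2\to0$. This step does not involve the copula.

*Step 2: combining the fits.* Condition on the first two parts and fix $M\ge2$. Let $\hat l_j$ be $\operatorname{logit}\hat\eta_j$ clipped to $[-M,M]$. The clipped logit is a Lipschitz function of $(\sqrt\eta,\sqrt{1-\eta})$, so $\int(\hat l_j-l_j)^2d\bar F_j=O_M(e_j^2)$. Put
$$b=-\sum_j\int(\hat l_j-l_j)\,d\bar F_j .$$
Under either class, $b+\sum\hat l_j-S_M$ has mean $O_M(\sum e_jh_j)$ by the Cauchy–Schwarz inequality, and variance $O_M(\sum e_j^2)$ by Lemma 6(i). It therefore tends to zero in probability.

Apply Lemma 9 to the logistic function, once for each class, and then apply Theorem 1. The logistic transform of $b+\sum\hat l_j$ is within $O(M^{-4})+o(1)$ of $\pi_c$ in expectation. The same bound follows for the excess risk of the rule based on its sign.

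Removing the clipping creates a new error in class 1 only if some event $G_j=\{\operatorname{logit}\hat\eta_j>M\}$ occurs. By Chebyshev's inequality, $\bar F_j(G_j)\lesssim h_j^2+e_j^2$. On $G_j$,
$$1-\eta_j\le2e^{-M}+2\big(\sqrt{1-\eta_j}-\sqrt{1-\hat\eta_j}\big)^2 .$$
As $dF_{1,j}=2(1-\eta_j)\,d\bar F_j$, it follows that $\sum_jP_1(G_j)\lesssim He^{-M}+\sum_je_j^2$. Class 2 is symmetric.

Thus the unclipped rule with intercept $b$ has excess risk $O(M^{-4})+o(1)$. Threshold rules have Vapnik–Chervonenkis dimension one, so choosing $\beta_0$ on the third part adds $O(m^{-1/2})$. All bounds are uniform over $\mathcal C_\kappa$. Let $M\to\infty$. ∎

## D Relationship to Fisher information and asymmetric Laplace inputs

**Proof of Theorem 4.** Fix a density $f$, and put $g=\sqrt f$ and $g_\delta=g(\cdot-\delta)$. Let $h(\delta)=\|g_\delta-g\|_2$, and let $d(\delta)$ be the corresponding Kolmogorov distance. The function $h$ is continuous, is positive for $\delta\ne0$, and tends to $\sqrt2$ at infinity. Hence Assumption 2 forces $\max_j|\delta_j|\to0$.

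By Plancherel's theorem, $h(\delta)^2=\int4\sin^2(\omega\delta/2)|\hat g(\omega)|^2d\omega$. Fatou's lemma and the bound $|\sin z|\le|z|$ give $h(\delta)^2/\delta^2\to\mathcal I(f)/4\in(0,\infty]$ as $\delta\to0$.

If $\mathcal I(f)<\infty$, then $f$ is continuous and vanishes at infinity, so $d(\delta)/|\delta|\to\max f$. In this case $d(\delta)\asymp h(\delta)\asymp|\delta|$.

If $\mathcal I(f)=\infty$, consider the unit vectors $e_\delta=(g_\delta-g)/h(\delta)$. For $\varphi\in C_c^\infty$,
$$|\langle e_\delta,\varphi\rangle|\le\|\varphi'\|_2\,|\delta|/h(\delta)\to0 .$$
So $e_\delta\to0$ weakly in $L^2$, and hence uniformly against the relatively compact family $\{g\mathbf 1_{(-\infty,x]}:x\in\mathbb R\}$. Since $g_\delta^2-g^2=2g(g_\delta-g)+(g_\delta-g)^2$,
$$d(\delta)\le2h(\delta)\sup_x|\langle e_\delta,g\mathbf 1_{(-\infty,x]}\rangle|+h(\delta)^2=o(h(\delta)).$$

The variables with infinite information therefore contribute $o(H)$ to $D^2$. The others contribute an amount of the same order as the sum of their $\delta_j^2$, and also as the sum of their $h_j^2$. Both assertions follow from Theorem 2. ∎

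**Proof of Corollary 5.** Here $\log\ell_j$ equals (2), so the EQC rule is $\hat y_0$. Drop the index $j$, assume without loss of generality that $q_1\le q_2$, and put $b=\beta(q_2-q_1)\le1$. The maximum of the density gives $d\le\theta(1-\theta)b$. The regions to the left of $q_1$ and to the right of $q_2$ give
$$h^2\ge\theta\{1-e^{-(1-\theta)b/2}\}^2+(1-\theta)\{1-e^{-\theta b/2}\}^2\gtrsim\theta(1-\theta)b^2 .$$
Hence $D^2\lesssim\vartheta H$. Theorem 1 proves the bound for small $\vartheta$, and otherwise it is trivial. ∎
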